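# A Short Proof of the First-Order Conditions for $C^{0,1}$ Constrained Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev, Guerraggio and Rocca obtained first-order conditions, in terms of Dini derivatives, for finite-dimensional vector problems with locally Lipschitz data and arbitrary closed convex cones. Their theorem gives a necessary condition for weak efficiency, a sufficient condition for a feasible point to be an isolated minimizer of first order, and the converse of the latter under a constraint qualification. We derive all three statements, under the original assumptions, from one limit formula for a scalar function. The proof uses only the Separation Theorem and the Bolzano–Weierstrass theorem.

*Key words:* Vector optimization, $C^{0,1}$ functions, Dini derivatives, Isolated minimizers, Lagrange multipliers.

*Math. Subject Classification:* 90C29, 90C30, 49J52.

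## 1 Introduction

This note concerns the problem

$$f(x)\to\min\nolimits_C,\qquad g(x)\in -K. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^{0,1}$, that is, locally Lipschitz. The cones $C\subset\mathbb R^m$ and $K\subset\mathbb R^p$ are closed and convex. They need not be pointed, and their interiors may be empty.

Our aim is a simpler proof of the main result of Ginchev, Guerraggio, Rocca [3, Theorem 1]. The original proof has a separate limiting argument for each of its three parts. The hardest one shows, by a finite covering of the unit vectors in the polar cone of $K$, that certain points on a ray are feasible.

We compute a single limit instead. In Section 2 we express optimality through the maximum $H$ of the Lagrangian over all unit pairs of dual vectors, with no complementary slackness imposed. In Section 3 we find the limit of $H(x^0+t_ku^k)/t_k$ as $t_k\to+0$. Division by $t_k$ turns any violation of complementary slackness into a penalty, so only Lagrange multipliers survive in the limit. Each part of the theorem then follows by reading off the sign of this limit. Section 4 compares the argument with earlier ones.

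The theory of [3] is continued in Ginchev, Guerraggio, Rocca [4, 5], and related conditions appear in Khanh, Tuan [10] and Jiménez, Novo [9]. The work closest to ours in method is that of Ivanov. In [7] he uses the function $H$ and shows that it is nonnegative near a weakly efficient point. In [8] he takes limits of maximizing pairs to derive Fritz John conditions for differentiable data. The function $H$ is an instance of the oriented distance of Hiriart-Urruty [6]. Our limit formula is a variant of the rule of Danskin [2] for differentiating a maximum, and we prove it in full. Obtaining multipliers as limits of unit vectors in a penalty argument is familiar from McShane [11]. The contribution of this note is the reduction of the whole theorem to that one formula.

## 2 Concepts of optimality and a scalar function

All norms are Euclidean, and $S$ is the unit sphere of $\mathbb R^n$. The positive polar of a cone $M$ is $M'=\{\zeta\mid\langle\zeta,v\rangle\ge0\text{ for all }v\in M\}$. We put $\max\emptyset=-\infty$.

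A point $x$ is *feasible* if $g(x)\in-K$. Throughout, $x^0$ is a fixed feasible point.

**Definition 1** *The point $x^0$ is a $w$-minimizer (weakly efficient point) of (1) if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all feasible $x$ near $x^0$. It is an isolated minimizer of first order if there is $A>0$ such that*

$$\varphi(x):=\max\{\langle\xi,f(x)-f(x^0)\rangle\mid\xi\in C',\ \|\xi\|=1\}\ \ge\ A\|x-x^0\|$$

*for all feasible $x\ne x^0$ near $x^0$.*

These are the notions of [3]. In the degenerate case $C=\mathbb R^m$ the maximum is over the empty set, and the second notion means that $x^0$ is isolated in the feasible set. The proofs below cover this case too.

We use the following textbook result, see Bertsekas [1, Proposition 1.5.1].

**Separation Theorem** *If $D\subset\mathbb R^d$ is nonempty and convex and $v\notin\operatorname{int}D$, then there is a unit vector $\lambda$ with $\langle\lambda,v\rangle\ge\langle\lambda,v'\rangle$ for all $v'\in D$.*

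The interior of $D$ may be empty here. If $D=-M$ for a closed convex cone $M$, then taking $v'=0$ gives $\langle\lambda,v\rangle\ge0$, and scaling $v'$ gives $\lambda\in M'$.

Let $\Gamma$ be the compact set of unit vectors $\lambda=(\xi,\eta)$ in $(C\times K)'=C'\times K'$, and put

$$F(x)=\big(f(x)-f(x^0),\,g(x)\big),\qquad H(x)=\max_{\lambda\in\Gamma}\,\langle\lambda,F(x)\rangle .$$

**Proposition 1** *(a) If $x^0$ is a $w$-minimizer, then $H(x)\ge0$ for all $x$ near $x^0$, feasible or not.*

*(b) The definition of an isolated minimizer of first order is unchanged if $\varphi$ is replaced by $H$.*

**Proof** (a) If $F(x)\in-\operatorname{int}(C\times K)$, then $x$ is feasible and $f(x)-f(x^0)\in-\operatorname{int}C$. This is excluded near $x^0$, so the Separation Theorem gives $H(x)\ge0$ there.

(b) Taking $\eta=0$ gives $\varphi\le H$. If $x$ is feasible and $(\xi,\eta)\in\Gamma$, then $\langle\eta,g(x)\rangle\le0$ and $\|\xi\|\le1$, so $H(x)\le\max(\varphi(x),0)$. Hence $H$ and $\varphi$ agree at each feasible point where either is positive. $\square$

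## 3 First-order conditions

For $t>0$ and $u\in\mathbb R^n$ write

$$\Delta(t,u)=\frac1t\big(F(x^0+tu)-F(x^0)\big).$$

This is also the difference quotient of $(f,g)$, which differs from $F$ by a constant. The *Dini derivative* $(f(x^0),g(x^0))'_u$ is the set of all limits $w=(y,z)=\lim_k\Delta(t_k,u)$ with $t_k\to+0$. We denote by $L$ a Lipschitz constant of $F$ near $x^0$.

As in [3], let $K'(x^0)=\{\eta\in K'\mid\langle\eta,g(x^0)\rangle=0\}$ and $K(x^0)=(K'(x^0))'$. Since $F(x^0)=(0,g(x^0))$, the unit vectors of $C'\times K'(x^0)$ form the compact set

$$\Gamma_0=\{\lambda\in\Gamma\mid\langle\lambda,F(x^0)\rangle=0\}.$$

Put $\sigma(w)=\max_{\lambda\in\Gamma_0}\langle\lambda,w\rangle$.

**Lemma 1** *Let $f,g$ be $C^{0,1}$ functions and let $x^0$ be feasible. If $t_k\to+0$, $u^k\to u$ and $\Delta(t_k,u)\to w$, then*

$$\lim_k\frac{H(x^0+t_ku^k)}{t_k}=\sigma(w). \tag{2}$$

**Proof** Put $w^k=\Delta(t_k,u^k)$. For large $k$ we have $\|w^k-\Delta(t_k,u)\|\le L\|u^k-u\|$, so $w^k\to w$. The quotient in (2) equals

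$$h_k=\max_{\lambda\in\Gamma}\Big(\langle\lambda,w^k\rangle+\frac1{t_k}\langle\lambda,F(x^0)\rangle\Big). \tag{3}$$

The last term vanishes for $\lambda\in\Gamma_0$, so $\liminf_k h_k\ge\sigma(w)$.

It remains to show that $a:=\limsup_k h_k\le\sigma(w)$, and we may assume $a>-\infty$. Pass to a subsequence along which $h_k\to a$ and maximizers $\lambda^k$ in (3) converge to some $\lambda^0\in\Gamma$. Since $F(x^0)\in-(C\times K)$,

$$0\le-\langle\lambda^k,F(x^0)\rangle=t_k\big(\langle\lambda^k,w^k\rangle-h_k\big). \tag{4}$$

Thus $h_k\le\langle\lambda^k,w^k\rangle$, which gives $a\le\langle\lambda^0,w\rangle$. In particular $a$ is finite, so the right side of (4) tends to $0$. Hence $\lambda^0\in\Gamma_0$ and $a\le\sigma(w)$. $\square$

The last part of the theorem assumes the constraint qualification of [3]:

$\mathbb Q_{0,1}(x^0)$: whenever $t_k\to+0$ and $\frac1{t_k}\big(g(x^0+t_ku)-g(x^0)\big)\to z\in-K(x^0)$, there is a sequence $u^k\to u$ such that $x^0+t_ku^k$ is feasible for all large $k$.

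**Theorem 1 (Ginchev, Guerraggio, Rocca [3])** *In problem (1) let $f,g$ be $C^{0,1}$ functions, let $C,K$ be closed convex cones, and let $x^0$ be feasible.*

**(Necessary Conditions)** *If $x^0$ is a $w$-minimizer, then every $u\in S$ satisfies*

$$\mathbb N'_{0,1}:\qquad\begin{array}{c}\forall(y,z)\in(f(x^0),g(x^0))'_u\quad\exists(\xi,\eta)\in(C'\times K')\setminus\{(0,0)\}:\\[2pt] \langle\eta,g(x^0)\rangle=0\quad\text{and}\quad\langle\xi,y\rangle+\langle\eta,z\rangle\ge0.\end{array}$$

**(Sufficient Conditions)** *The point $x^0$ is an isolated minimizer of first order if every $u\in S$ satisfies*

$$\mathbb S'_{0,1}:\qquad\begin{array}{c}\forall(y,z)\in(f(x^0),g(x^0))'_u\quad\exists(\xi,\eta)\in(C'\times K')\setminus\{(0,0)\}:\\[2pt] \langle\eta,g(x^0)\rangle=0\quad\text{and}\quad\langle\xi,y\rangle+\langle\eta,z\rangle>0.\end{array}$$

*Conversely, at an isolated minimizer of first order where $\mathbb Q_{0,1}(x^0)$ holds, every $u\in S$ satisfies $\mathbb S'_{0,1}$.*

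After normalizing $(\xi,\eta)$, the two conditions say respectively that $\sigma(w)\ge0$ and that $\sigma(w)>0$ for all $w\in(f(x^0),g(x^0))'_u$.

**Proof of the Necessary Conditions** Let $w=\lim_k\Delta(t_k,u)$ with $t_k\to+0$. By Proposition 1(a), $H(x^0+t_ku)\ge0$ for large $k$. Formula (2) with $u^k=u$ gives $\sigma(w)\ge0$. $\square$

**Proof of the Sufficient Conditions** Suppose that $x^0$ is not an isolated minimizer of first order. By Proposition 1(b) there are $t_k\to+0$ and $u^k\in S$ with $H(x^0+t_ku^k)<t_k/k$. Along a subsequence, $u^k\to u\in S$ and the vectors $\Delta(t_k,u)$, eventually bounded by $L$, converge to some $w$. Formula (2) gives $\sigma(w)\le0$, contrary to $\mathbb S'_{0,1}$. $\square$

**Reversal of the Sufficient Conditions** Let $u\in S$ and $w=(y,z)=\lim_k\Delta(t_k,u)$ with $t_k\to+0$. If $z\notin-K(x^0)$, then by the definition of $K(x^0)$ some unit vector $\eta\in K'(x^0)$ has $\langle\eta,z\rangle>0$. Since $(0,\eta)\in\Gamma_0$, we get $\sigma(w)>0$.

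If $z\in-K(x^0)$, then $\mathbb Q_{0,1}(x^0)$ provides $u^k\to u$ with $x^0+t_ku^k$ feasible for large $k$. By Proposition 1(b), $H(x^0+t_ku^k)\ge At_k\|u^k\|$ for large $k$. Formula (2) gives $\sigma(w)\ge A>0$. $\square$

**Remark 1** In [3] the feasibility of $x^0$ is a standing convention for solutions, and it is not repeated in the Sufficient Conditions. It cannot be dropped: for $f(x)=|x|$, $g\equiv1$ and $C=K=\mathbb R_+$, the pair $(\xi,\eta)=(1,0)$ verifies $\mathbb S'_{0,1}$ at the infeasible point $0$.

The same formula shows what $\mathbb S'_{0,1}$ means when no constraint qualification is assumed. Compare [3, Theorem 6], which gives a characterization through the cone $K(x^0)$.

**Corollary 1** *Let $f,g$ be $C^{0,1}$ functions and let $x^0$ be feasible. Then $\mathbb S'_{0,1}$ holds for every $u\in S$ if and only if there is $A>0$ such that $H(x)\ge A\|x-x^0\|$ for all $x\ne x^0$ near $x^0$, feasible or not.*

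**Proof** The proof of the Sufficient Conditions does not use the feasibility of $x^0+t_ku^k$, so it yields the estimate. Conversely, the estimate and (2) with $u^k=u$ give $\sigma(w)\ge A$. $\square$

## 4 Relation to earlier proofs

In [3] the Necessary Conditions rest on Lemma 3 of that paper. Its main step is that $z\in-\operatorname{int}K(x^0)$ forces $x^0+t_ku$ to be feasible for large $k$. This is argued by separate estimates near active and inactive unit vectors of $K'$, followed by a finite covering. The multipliers then come from separation and the bipolar identity $(K(x^0))'=K'(x^0)$.

The covering can be replaced by a standard tangent cone argument. One identifies $-K(x^0)$ with the closed cone generated by $-K-g(x^0)$, describes the interior of that cone, and deduces feasibility by convexity, with attention to the case $\operatorname{int}K=\emptyset$. On either route, the Sufficient Conditions and their reversal still need their own passages to the limit in the objective or the constraint.

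The proof above has no such feasibility step, because $H\ge0$ holds at infeasible points as well. It therefore needs no covering, no description of a tangent cone or its interior, and no bipolar identity. Empty interiors require no separate case. The cone $K(x^0)$ enters only through its definition, because it occurs in $\mathbb Q_{0,1}(x^0)$. From [3] we retain the choice of a violating sequence in the Sufficient Conditions and the two cases in their reversal. All the estimates that follow those steps in [3] are replaced by (2).

Proposition 1(a) is essentially Lemma 6 of Ivanov [7], stated there for $\operatorname{int}C\ne\emptyset$. The proof of [8, Theorem 1], for Fréchet differentiable data and pointed cones, discards the last term of (3) before choosing maximizers, and so obtains a one-sided estimate. We keep that term. It gives complementary slackness through (4), and it makes (2) an equality, which is why one lemma serves all three parts of the theorem. The following example shows the difference.

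**Example 1** *Let $f(x)=x^2$, $g(x)=x-1$, $C=K=\mathbb R_+$, $x^0=0$ and $u^k=u=1$. If the last term of (3) is omitted, the maximizers converge to a pair that violates complementary slackness.*

Indeed, $w^k=(t_k,1)\to w=(0,1)$. The maximizers of $\langle\lambda,w^k\rangle$ over $\Gamma$ tend to $(\xi,\eta)=(0,1)$, for which $\langle\eta,g(x^0)\rangle=-1$. With the last term present, the maximizer for $t_k<1$ is $(1,0)\in\Gamma_0$, and $h_k=t_k\to0=\sigma(w)$.
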